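# Every linear threshold function has a low-weight sandwich

Claude

*Autonomous unpublished manuscript*

## Abstract

*We show that every linear threshold function $f$ on $n$ Boolean variables lies pointwise between two linear threshold functions $g_-\le f\le g_+$, each of which differs from $f$ on at most an $\epsilon$ fraction of inputs and has integer weights of total magnitude at most $n^{3/2}\cdot(1/\epsilon)^{\frac12\log\log(1/\epsilon)+O(1)}$. One weight vector serves for both functions and for every choice of the threshold of $f$. If the two inequalities may fail on a $\delta\le\epsilon$ fraction of inputs, then weights of Euclidean norm*

$$\sqrt n\cdot\min\{n,\log(1/\delta)\}\cdot(1/\epsilon)^{\frac12\log\log(1/\epsilon)+O(1)}$$

*suffice. We prove a lower bound that matches this up to a factor $\mathrm{poly}(1/\epsilon)$. The best previous bound, $\sqrt n\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$, was for two-sided error and a single threshold.*

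*As applications we obtain a deterministic algorithm that reduces the weights of a linear objective while nearly preserving the order of its values, and an exact representation of any linear threshold function that has nearly optimal margin on all but an $\epsilon$ fraction of inputs, for all $\epsilon$ at once.*

## 1. Introduction

A *linear threshold function* (LTF) is a function on $\{-1,1\}^n$ of the form $f(x)=\mathrm{sgn}(w\cdot x-\theta)$, where $\mathrm{sgn}(0)=1$. The weights $w_i$ can always be taken to be integers, and their size matters in circuit complexity, learning and optimization. For exact representation the worst-case size is $n^{n/2}2^{\pm O(n)}$. The upper bound is due to Muroga *et al.* [14], and the lower bound to Håstad [12] and, for general $n$, to Alon and Vu [1].

Much smaller weights suffice for approximation. Call $g$ an *$\epsilon$-approximator* for $f$ if $\Pr[g(x)\ne f(x)]\le\epsilon$ for uniform $x$. Servedio [19] proved that every LTF has an $\epsilon$-approximating LTF whose integer weight vector has norm $\sqrt n\cdot2^{\tilde O(1/\epsilon^2)}$. Diakonikolas and Servedio [5] obtained weights $n^{3/2}\cdot2^{\tilde O(1/\epsilon^{2/3})}$. De, Diakonikolas, Feldman and Servedio [2] obtained norm $\sqrt n\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$. This is the best published bound we know of, and it is the one used in recent work on robust learning [4]. The corresponding lower bound is $\max\{\Omega(\sqrt n),(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}\}$ [9, 19].

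These results do not control the side on which the errors fall. If $f$ is a knapsack constraint, for instance, a point accepted by the approximator need not be feasible. This leads to the following problem.

**Question:** How large must the integer weights of an $\epsilon$-approximating LTF be if it may never accept an input that $f$ rejects? What if it may do so only with a probability $\delta$ far smaller than $\epsilon$?

The function $\mathrm{sgn}(x_1+2x_2+\cdots+nx_n+2n^{3/2})$ shows that the answer differs from the two-sided one. For constant $\epsilon\le1/8$, rounding gives an $\epsilon$-approximator with weights $O(1)$. If false positives are forbidden, then half of the weights must be $\Omega(\sqrt n)$, by Claim 3 below.

### 1.1. Our results: sandwiching linear threshold functions using small weights.

We answer both questions up to a factor $\mathrm{poly}(1/\epsilon)$. Throughout, $\log$ is to base 2, and

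$$H_c(\epsilon)=(1/\epsilon)^{\frac12\log\log(1/\epsilon)+c},\qquad \lambda=\min\{n,\log(1/\delta)\},$$

with $\lambda=n$ when $\delta=0$. The letter $C$ denotes a sufficiently large absolute constant. Section 4 proves our main theorem.

**Theorem 1** *Let $w\in\mathbf R^n$, $0<\epsilon\le1/4$ and $0\le\delta\le\epsilon$. There are a vector $u\in\mathbf Z^n$ with*

$$\|u\|\le\lambda\sqrt n\cdot H_C(\epsilon),\qquad \sum_i|u_i|\le n\sqrt\lambda\cdot H_C(\epsilon),$$

*and a set $G\subseteq\{-1,1\}^n$ of probability at least $1-\delta$, with the following property. For every $\theta$, the function $f(x)=\mathrm{sgn}(w\cdot x-\theta)$ has $\epsilon$-approximators $g_-(x)=\mathrm{sgn}(u\cdot x-\theta_-)$ and $g_+(x)=\mathrm{sgn}(u\cdot x-\theta_+)$ such that*

$$g_-(x)\le f(x)\le g_+(x)\quad\text{for all }x\in G.$$

For $\delta=0$ this is a sandwich on the whole cube, of total weight at most $n^{3/2}H_C(\epsilon)$. For $\delta=\epsilon$ it gives ordinary approximators of norm $\sqrt n\cdot H_{O(1)}(\epsilon)$, which improves on [19], [5] and [2].

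In Section 3 we show that, for small $\epsilon$ and $n\ge2\log(1/\epsilon)$, a single weight may have to be as large as $\lambda\sqrt n\cdot H_{-C}(\epsilon)$. This holds even for one threshold and one side of the sandwich. So the exponent $3/2$, the factor $\log(1/\delta)$ and the constant $\frac12$ are all optimal.

### 1.2. Applications.

In Section 5 we compute sandwiching weights deterministically, in time polynomial in the input length times $(1/\epsilon)^{O(\log\log(1/\epsilon))}$. These weights can replace $w$ as the objective of any zero-one optimization problem, at a small cost in the rank of the solution.

Section 6 concerns exact representations. The method of [5] is to find a representation whose linear form is anti-concentrated and then round it. We determine how much anti-concentration around the threshold can always be achieved.

**Theorem 2** *Every LTF has an exact representation $\mathrm{sgn}(v\cdot x-\theta)$ with $\|v\|=1$ such that, for all $0<\epsilon\le1/4$ simultaneously,*

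$$\Pr\left[|v\cdot x-\theta|<\frac1{\sqrt n\cdot H_C(\epsilon)}\right]\le\epsilon .$$

This is also optimal up to the value of $C$.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of magnitudes, and $P_V$ for orthogonal projection onto a subspace $V$. All constants in $O(\cdot)$ are absolute. Hoeffding's bound states that $\Pr[|a\cdot x|>T\|a\|]\le2e^{-T^2/2}$. For $T=\sqrt n$ this probability is zero. We also need a standard bound in the other direction.

**Fact 1** *Suppose $b$ has at least $q$ entries of magnitude at least $\beta$, and let $1\le j\le q$ be an integer. Then $\Pr[b\cdot x\ge\beta\sqrt{jq}/3]\ge16^{-j}$.*

**Proof:** Split the coordinates into $j$ blocks, each containing at least $q/(2j)$ of the large entries. The sum $X$ over one block has variance $\sigma^2\ge\beta^2q/(2j)$ and satisfies $\mathbf E X^4\le3\sigma^4$. By the Paley–Zygmund inequality and symmetry, $\Pr[X\ge\sigma/2]\ge3/32$. The blocks are independent. ■

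The upper bound rests on two deep results. The first is the weak polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao.

**Theorem 3 ([10, Theorem 1.3])** *Let $K\ge2$, and let $A\subset\mathbf Z^n$ be finite and nonempty with $|A+A|\le K|A|$. Then some subset of $A$ of size at least $K^{-O(1)}|A|$ has affine dimension $O(\log K)$.*

The second concerns lattices. The determinant of a lattice is its covolume in its own span, and $\det\{0\}=1$. A sublattice $\Lambda'\subseteq\Lambda$ is *primitive* if $\Lambda'=\Lambda\cap\mathrm{span}\,\Lambda'$. In that case $\Lambda/\Lambda'$ denotes the projection of $\Lambda$ orthogonally to $\Lambda'$. A lattice is *stable* if it has determinant 1 and all its sublattices have determinant at least 1.

Every lattice has a *canonical filtration* (see [18]). This is a chain $\{0\}=\Lambda_0\subset\cdots\subset\Lambda_k=\Lambda$ of primitive sublattices such that $\Lambda_i/\Lambda_{i-1}$ is $\alpha_i$ times a stable lattice, with $\alpha_1<\cdots<\alpha_k$.

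**Theorem 4 ([18, 13])** *A stable lattice of rank $m$ has covering radius $O(\sqrt m)$.*

Regev and Stephens-Davidowitz [18, Theorem 6.7] bound this radius by $O(L_m\sqrt m)$, where $L_m$ is the largest isotropic constant of a symmetric convex body in $\mathbf R^m$. Klartag and Lehec [13] proved that $L_m=O(1)$. We use Theorem 4 through the following counting bound, derived in the manner of [18].

**Lemma 2** *Suppose a lattice $\Lambda$ of rank at most $D$, in any Euclidean space, has $N$ points in a ball of radius $r\sqrt D$. Then some primitive sublattice $\Lambda'$, possibly $\{0\}$, satisfies $\det\Lambda'\le2^{O(D)}r^{\mathrm{rank}\,\Lambda'}/N$.*

**Proof:** By scaling we may take $r=1$. Put $\rho(\Lambda)=\sup_c\sum_{y\in\Lambda}e^{-\|y-c\|^2}$, so that $N\le e^D\rho(\Lambda)$. Summing over cosets and using Pythagoras gives $\rho(\Lambda)\le\prod_i\rho(\Lambda_i/\Lambda_{i-1})$ for the canonical filtration.

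Let $\Gamma$ be stable of rank $m$ with covering radius $\mu$, and let $\alpha\le1$. If $p$ lies in the Voronoi cell of $y\in\alpha\Gamma$, then $e^{-\|y-c\|^2}\le e^{\mu^2}e^{-\|p-c\|^2/2}$. Averaging over each cell and summing over $y$ gives

$$\rho(\alpha\Gamma)\le e^{\mu^2}(2\pi)^{m/2}\alpha^{-m}=2^{O(m)}\alpha^{-m}.$$

For $\alpha>1$ we have $\rho(\alpha\Gamma)\le\rho(\Gamma)\le2^{O(m)}$. Hence $\rho(\Lambda)\le2^{O(D)}/\det\Lambda_j$, where $j$ is the number of $\alpha_i$ that are at most 1. ■

A subspace $V\subseteq\mathbf R^n$ is *rational* if it is spanned by integer vectors. Its *height* is $\mathrm{ht}(V)=\det(V\cap\mathbf Z^n)\ge1$. The lattice $P_V\mathbf Z^n$ is dual to $V\cap\mathbf Z^n$. So if $\Gamma'$ is a primitive sublattice of $P_V\mathbf Z^n$, then $V\cap(\Gamma')^\perp$ is rational and

$$\mathrm{ht}\big(V\cap(\Gamma')^\perp\big)=\mathrm{ht}(V)\det\Gamma'.\tag{1}$$

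Finally, suppose $\|y\|^2$ is replaced by a positive definite form $\|y\|^2+\sigma(a\cdot y)^2$. Then the determinant of any lattice spanning $V$ is multiplied by

$$\sqrt{1+\sigma\|P_Va\|^2}.\tag{2}$$

## 3. The lower bound

We start from the lower bound for exact representation.

**Theorem 5 ([12, 1])** *For all sufficiently large $k$ there is an LTF $h$ on $k$ variables such that every integer representation of $h$ has a weight of magnitude at least $k^{k/2}2^{-O(k)}$.*

The result of this section is the following.

**Theorem 6** *There is an absolute constant $\epsilon_0>0$ such that for all $0<\epsilon\le\epsilon_0$ and $n\ge2\log(1/\epsilon)$, some LTF $f$ on $n$ variables has the following property. If $0\le\delta\le\epsilon$ and $g$ is an LTF with integer weights such that*

$$\Pr[g=-1,\ f=1]\le\epsilon\quad\text{and}\quad\Pr[g=1,\ f=-1]\le\delta,$$

*then some weight of $g$ has magnitude at least $\lambda\sqrt n\cdot H_{-C}(\epsilon)$.*

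As in the $\Omega(\sqrt n)$ bound of [19], a few head variables must outweigh a long tail. The bound on false positives enters twice. It forces the tail weights to have size about $\sqrt\lambda$, and it forces the head to outweigh about $\sqrt\lambda$ standard deviations of the tail.

The tail function is $t(z)=\mathrm{sgn}(\sum_{i=1}^m iz_i+2m^{3/2})$. Since $\sum i^2\le m^3$, Chebyshev's inequality and symmetry give $\Pr[t=1]\ge7/8$. Let $C_0=10^9$.

**Claim 3** *Let $s\ge1$ be an integer with $C_0s^2\le m$. Suppose $g(z)=\mathrm{sgn}(c\cdot z+\alpha)$ with $c\in\mathbf Z^m$ satisfies $\Pr[g=1]\ge3/4$ and $\Pr[g=1,\ t=-1]<2^{-C_0s^2}$. Then $|c_i|\ge s$ for at least $m/2$ indices $i$.*

**Proof:** Suppose not. Then at least $m/2$ indices fall into at most $2s-1$ classes according to the value of $c_i$. The classes of size at least $m/(8s)$ contain at least $m/4$ indices in total. In each such class $i_1<\cdots<i_q$, pair $i_a$ with $i_{a+\lfloor q/2\rfloor}$ for $a\le\lfloor q/2\rfloor$. Since $\lfloor q/2\rfloor\ge q/3$, we obtain at least $m/12$ disjoint pairs $\{i,i'\}$ with $c_i=c_{i'}$ and $|i-i'|\ge m/(24s)$.

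Reveal the unpaired coordinates of $z$ and the sum $z_i+z_{i'}$ for each pair. This determines $g(z)$. Call a pair *split* if its sum is zero. Then

$$\sum_i iz_i=\mu+\sum_{\text{split pairs}}(i-i')z_i,$$

where $\mu$ is the conditional expectation of the left side. The signs $z_i$ on the right are conditionally independent and uniform.

We have $\mathbf E\mu^2\le m^3$, so $\Pr[\mu\ge2m^{3/2}]\le1/4$. By Chebyshev's inequality, fewer than $m/48$ pairs are split with probability at most $48/m\le1/4$. So with probability at least $1/4$ we have $g=1$, $\mu<2m^{3/2}$, and at least $m/48$ split pairs.

On this event apply Fact 1 with $\beta=m/(24s)$, $q=m/48$ and $j=(2000s)^2\le q$. With conditional probability at least $16^{-j}$, the sum over the split pairs is at most $-4m^{3/2}$, and then $t=-1$. Thus $\Pr[g=1,\ t=-1]\ge16^{-j}/4\ge2^{-C_0s^2}$, a contradiction. ■

**Proof of Theorem 6:** Let $k=\lfloor\log(1/\epsilon)\rfloor-C_0-1$ and $m=n-k$. If $\epsilon_0$ is small enough, then Theorem 5 applies to $k$, and $m\ge n/2\ge C_0$.

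Write the function of Theorem 5 as $h(y)=\mathrm{sgn}(a\cdot y-b)$, with all values $a\cdot y$ distinct. Let $y^*$ minimize $a\cdot y$ subject to $h(y)=1$. Define

$$f(y,z)=\mathrm{sgn}\Big(a\cdot y-a\cdot y^*+\eta\Big(\sum_i iz_i+2m^{3/2}\Big)\Big).$$

We take $\eta>0$ so small that $f(y,z)=h(y)$ for all $y\ne y^*$. Note that $f(y^*,z)=t(z)$.

Write $g(y,z)=\mathrm{sgn}(\alpha(y)+c\cdot z)$, where $\alpha$ is affine. Let $s$ be the largest integer with $C_0s^2\le m$ and $2^k\delta<2^{-C_0s^2}$. The value $s=1$ qualifies. By maximality,

$$\lambda\le2C_0(s+1)^2+k=O(ks^2).$$

Conditioned on any value of $y$, false negatives have probability at most $2^k\epsilon\le1/8$, and false positives have probability less than $2^{-C_0s^2}$.

If $h(y)=1$, then $\Pr_z[g(y,z)=1]\ge3/4$. Since $c\cdot z$ is symmetric, this forces $\alpha(y)\ge0$. Moreover, Claim 3 applies to $g(y^*,\cdot)$. Fact 1 with $\beta=s$, $q=m/2$ and $j=s^2$ then gives

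$$\Pr[c\cdot z\ge Q]\ge16^{-s^2}>2^{-C_0s^2},\qquad\text{where }Q=s^2\sqrt m/5.$$

So if $h(y)=-1$, the bound on false positives forces $\alpha(y)<-Q$.

Thus $\alpha(y)+Q/2$ represents $h$ with margin $Q/2$. Multiply it by $2(k+1)/Q$ and round its $k+1$ coefficients to the nearest integers. The result still represents $h$, and rounding at most doubles each magnitude. By Theorem 5, some weight of $g$ has magnitude at least

$$\frac{Q}{4(k+1)}\,k^{k/2}2^{-O(k)}\ \ge\ \lambda\sqrt n\cdot k^{k/2}2^{-O(k)}.$$

Since $k=\log(1/\epsilon)-O(1)$, this is at least $\lambda\sqrt n\cdot H_{-C}(\epsilon)$. ■

## 4. Proof of Theorem 1

For $\ell\ge1$, call $w$ *$\ell$-concentrated* if some closed interval of length 1 contains $w\cdot x$ with probability at least $2^{-\ell}$. The proof has three steps. We show that a concentrated vector is close to a rational subspace of small dimension and height. We then shorten its component in that subspace without changing the order of the values $w\cdot x$. Finally we round.

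**Lemma 4** *If $w$ is $\ell$-concentrated, then there is a rational subspace $V$ of dimension $d=O(\ell)$ such that (with $0^0=1$)*

$$d^{d/2}\,\mathrm{ht}(V)^2\,\big(1+\mathrm{dist}(w,V)\big)\le2^{O(\ell)}\ell^{\ell/2}.$$

We postpone the proof to Section 4.1. The second step adapts the Cramer's rule argument of [14], a version of which is used in [19] to shrink the head weights. Here we carry it out inside $V$.

**Lemma 5** *Let $w$ be $\ell$-concentrated and let $1\le T\le\sqrt n$. There are $v,e\in\mathbf R^n$ with*

$$\|v\|\le T\cdot2^{O(\ell)}\ell^{\ell/2},\qquad\|v\|_1\le\sqrt n\cdot2^{O(\ell)}\ell^{\ell/2},$$

*such that every $y\in\{-1,0,1\}^n$ with $w\cdot y\ge0$ and $|e\cdot y|\le T\|e\|$ satisfies $v\cdot y\ge\min\{w\cdot y,1\}$.*

**Proof:** Take $V$ from Lemma 4. Put $p=P_Vw$, $e=w-p$ and $R=1+T\|e\|$. If $d=0$, then $v=w$ works, so assume $d\ge1$. Consider the polyhedron of all $q\in V$ such that, for every $y\in\{-1,0,1\}^n$,

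$$q\cdot y=p\cdot y\ \text{ if }|p\cdot y|<R,\qquad\quad q\cdot y\ge R\ \text{ if }p\cdot y\ge R.$$

It contains $p$. It contains no line, because for every $y$ one of $\pm y$ occurs in a constraint. Let $q$ be a vertex, and put $v=q+e$.

Suppose $w\cdot y\ge0$ and $|e\cdot y|\le T\|e\|$. Then $p\cdot y>-R$. If $p\cdot y<R$, then $v\cdot y=w\cdot y$. Otherwise $v\cdot y\ge R-T\|e\|=1$.

It remains to bound $q$. Let the columns of the $n\times d$ matrix $B$ be a basis of $V\cap\mathbf Z^n$. The vertex $q$ is determined by $d$ tight constraints $Yq=b$. Here $Y$ has entries in $\{-1,0,1\}$, each $|b_j|\le R$, and the integer matrix $YB$ is invertible. So $q=B(YB)^{-1}b$.

Let $s\in\{-1,1\}^n$ be the sign vector of $q$, and let $Y_j$ be $Y$ with its $j$-th row replaced by $s$. Cramer's rule gives

$$\|q\|_1=s\cdot q=\sum_{j=1}^d b_j\frac{\det(Y_jB)}{\det(YB)}.$$

Let $B_I$ range over the $d\times d$ submatrices of $B$. Their determinants are integers, so the Cauchy–Binet formula and Hadamard's inequality give

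$$|\det(Y_jB)|\le d^{d/2}\sum_I|\det B_I|\le d^{d/2}\sum_I(\det B_I)^2=d^{d/2}\,\mathrm{ht}(V)^2.\tag{3}$$

Hence $\|q\|_1\le dR\cdot d^{d/2}\,\mathrm{ht}(V)^2\le T\cdot2^{O(\ell)}\ell^{\ell/2}$ by Lemma 4. The same lemma gives $\|e\|\le2^{O(\ell)}\ell^{\ell/2}$, and both bounds on $v$ follow. ■

Call $w$ *generic* if the $2^n$ values $w\cdot x$ are distinct. In that case let $\mathrm{rk}(x)\in\{1,\dots,2^n\}$ be the position of $w\cdot x$ in increasing order.

**Corollary 6** *Let $w$ be generic, $0<\epsilon\le1/4$ and $1\le T\le\sqrt n$. There are $v,e\in\mathbf R^n$ with $\|v\|\le T\cdot H_{O(1)}(\epsilon)$ and $\|v\|_1\le\sqrt n\cdot H_{O(1)}(\epsilon)$ such that, for all $x,x'\in\{-1,1\}^n$ with $|e\cdot x|,|e\cdot x'|\le T\|e\|$:*

*(i) if $\mathrm{rk}(x)>\mathrm{rk}(x')$, then $v\cdot x>v\cdot x'$;*

*(ii) if $\mathrm{rk}(x)-\mathrm{rk}(x')>\epsilon2^{n-1}$, then $v\cdot x-v\cdot x'\ge1$.*

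**Proof:** Let $N=\lfloor\epsilon2^{n-1}\rfloor+1<2^n$. Scale $w$ so that the minimum of $w\cdot x-w\cdot x'$ over pairs with $\mathrm{rk}(x)-\mathrm{rk}(x')=N$ equals 1. A minimizing pair shows that $w$ is $\ell$-concentrated for $\ell=\log(2/\epsilon)$. For this $\ell$ we have $2^{O(\ell)}\ell^{\ell/2}\le H_{O(1)}(\epsilon)$.

When $\mathrm{rk}(x)>\mathrm{rk}(x')$, Lemma 5 with $y=(x-x')/2$ gives $v\cdot(x-x')\ge\min\{w\cdot(x-x'),2\}$. Both statements follow. ■

**Proof of Theorem 1:** A small enough perturbation makes $w$ generic and preserves every strict inequality $w\cdot x>w\cdot x'$. So each function $f$ in the theorem equals 1 exactly when $\mathrm{rk}(x)>j$, for some $j$.

Take $v,e$ from Corollary 6 with $T^2=\min\{n,2\ln(8/\delta)\}=O(\lambda)$. Let $M=2T\sqrt n$, and round each coordinate of $Mv$ to the nearest integer. This gives $u=Mv+r$ with $\|r\|\le\sqrt n/2$. Since $|u_i|\le2M|v_i|$, the vector $u$ satisfies both size bounds. Let

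$$G=\{x:\ |e\cdot x|\le T\|e\|\ \text{ and }\ |r\cdot x|\le T\|r\|\}.$$

If $T=\sqrt n$, then $G$ is the whole cube. Otherwise Hoeffding's bound gives $\Pr[x\notin G]\le\delta/2$. For $x,x'\in G$, part (ii) of the corollary shows that

$$\mathrm{rk}(x)-\mathrm{rk}(x')>\epsilon2^{n-1}\quad\Longrightarrow\quad u\cdot x-u\cdot x'\ge M-T\sqrt n>0.\tag{4}$$

Now fix $f$, and set $\theta_-=1+\max\{u\cdot x':x'\in G,\ f(x')=-1\}$. If this set is empty, choose $\theta_-$ so that $g_-\equiv1$. Then $g_-\le f$ on $G$.

Suppose $x\in G$ has $f(x)=1$ and $g_-(x)=-1$. Then $u\cdot x\le u\cdot x'$ for some $x'\in G$ with $\mathrm{rk}(x')\le j$. By (4), $j<\mathrm{rk}(x)\le j+\epsilon2^{n-1}$. Hence $\Pr[g_-\ne f]\le\epsilon/2+\delta/2\le\epsilon$.

The argument for $g_+$ is symmetric, with $\theta_+=\min\{u\cdot x:x\in G,\ f(x)=1\}$. ■

### 4.1. Proof of Lemma 4.

Lemma 4 is an inverse Littlewood–Offord theorem in the sense of Tao and Vu [20] and Nguyen and Vu [15]. Those papers treat concentration probabilities $n^{-O(1)}$, whereas we need bounds that depend on $\ell$ alone. In the present setting, its closest relatives are the lemmas of Goldberg [9] and De *et al.* [2] on hyperplanes that pass near many points of the cube.

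Fix an $\ell$-concentrated vector $w$. We may assume $w\ne0$. We first show that many multiples of $w$ are close to integer vectors. The argument begins with the Fourier method of Halász [11]. To control all coordinates at once, it uses Ginibre's correlation inequality [8], whose short proof we include.

**Claim 7** *For some $1\le\kappa=O(\ell)$ there is a set $E\subset\mathbf R$ of measure at least $2^{-O(\ell)}$ such that, for each $t\in E$, the integer vector $z(t)$ nearest to $tw$ satisfies*

$$\max_i|z_i(t)-tw_i|\le\tfrac1{10}\quad\text{and}\quad t^2+\|z(t)-tw\|^2\le\kappa.$$

**Proof:** Put $S(t)=\sum_i\sin^2(\pi tw_i)$ and $Z=\int e^{-\pi t^2-S(t)}dt$. Let $X=w\cdot(x-x')/2$ for independent uniform $x,x'$. Then $\Pr[|X|\le1/2]\ge2^{-2\ell}$, and

$$\mathbf E\cos(2\pi tX)=\prod_i\cos^2(\pi tw_i)\le e^{-S(t)}.$$

Integrating against $e^{-\pi t^2}$ gives $Z\ge\mathbf Ee^{-\pi X^2}\ge2^{-2\ell-2}$.

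Let $\nu$ be the probability measure with density $e^{-\pi t^2-S(t)}/Z$. By Jensen's inequality,

$$\mathbf E_\nu S\le\ln\mathbf E_\nu e^S=\ln(1/Z)=O(\ell).\tag{5}$$

Let $\mathcal P$ be the class of functions $\sum_jc_j\cos(a_jt)$ with $c_j\ge0$ and $\sum c_j<\infty$. It is closed under products. It contains $e^{-S}$, since $S(t)=n/2-\frac12\sum_i\cos(2\pi tw_i)$. The Gaussian has a positive Fourier transform, so $\mathbf E_\nu\cos(at)\ge0$ for every $a$. Ginibre's inequality states that

$$\mathbf E_\nu[F_1F_2]\ge\mathbf E_\nu F_1\cdot\mathbf E_\nu F_2\qquad\text{for }F_1,F_2\in\mathcal P.\tag{6}$$

It suffices to check this for $\cos(at)$ and $\cos(bt)$. Twice their covariance is

$$\iint(\cos at-\cos at')(\cos bt-\cos bt')\,d\nu(t)\,d\nu(t').$$

After the substitution $t=r+s$, $t'=r-s$, this is a positive multiple of

$$\iint\psi(r)\psi(s)\exp\Big(\sum_i\cos(2\pi rw_i)\cos(2\pi sw_i)\Big)\,dr\,ds,$$

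where $\psi(r)=\sin(ar)\sin(br)e^{-2\pi r^2}$. Expanding the exponential writes this as a sum of squares of single integrals, with nonnegative coefficients. This proves (6).

Next fix a smooth, even, 1-periodic function $\phi\colon\mathbf R\to[0,1]$ with $\phi(0)=1$ that has nonnegative Fourier coefficients and vanishes at distance at least $1/10$ from $\mathbf Z$. A normalized self-convolution of a narrow even bump has these properties. Its mean $\phi_0$ is positive, and $\phi(a)\ge1-O(\sin^2\pi a)$.

Each function $t\mapsto\phi(tw_i)$ lies in $\mathcal P$. Writing $s_i=\mathbf E_\nu\sin^2(\pi tw_i)$, we have

$$\mathbf E_\nu\phi(tw_i)\ge\max\{\phi_0,\ 1-O(s_i)\}\ge e^{-O(s_i)}.$$

By (6) and (5), $\mathbf E_\nu\prod_i\phi(tw_i)\ge e^{-O(\ell)}$.

Let $U$ be the set of $t$ for which every $tw_i$ is within $1/10$ of an integer. We have shown that $\int_Ue^{-\pi t^2-S(t)}dt\ge e^{-C_1\ell}$ for an absolute constant $C_1$. Put $\kappa=2C_1\ell+4$. The region where $\pi t^2+S(t)>\kappa$ contributes at most $e^{-\kappa/2}\int e^{-\pi t^2/2}dt\le e^{-C_1\ell}/2$ to this integral. So

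$$E=\{t\in U:\pi t^2+S(t)\le\kappa\}$$

has measure at least $e^{-C_1\ell}/2$. Since $\|z(t)-tw\|^2\le S(t)$, the claim follows. ■

These integer vectors give a first subspace, without control of the constants in the exponents.

**Claim 8** *There is a rational subspace $V_1$ of dimension $O(\ell)$ with $\mathrm{ht}(V_1)\le2^{O(\ell)}$ and $\mathrm{dist}(w,V_1)\le2^{O(\ell)}$.*

**Proof:** Let $A=\{z(t):t\in E\}$, a finite nonempty set. If $z(t)=z(t')$ for $t,t'\in E$, then $|t-t'|\le2\sqrt\kappa/\|w\|$. Therefore $|A|\ge2^{-O(\ell)}(1+\|w\|)$.

Say $w_1$ is a coordinate of largest magnitude. Each element of $A+A$ is within $1/5$ of $tw$ in every coordinate, for some $|t|\le2\sqrt\kappa$. Suppose two such elements, with parameters $t$ and $t'$, have the same first coordinate. Then $|t-t'||w_1|\le2/5$. So they differ by at most $4/5$ in every coordinate, and hence are equal. Counting first coordinates gives

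$$|A+A|\le4\sqrt\kappa\|w\|+2\le2^{O(\ell)}|A|.$$

By Theorem 3, some $A'\subseteq A$ of size at least $2^{-O(\ell)}(1+\|w\|)$ has affine dimension $O(\ell)$. Fix $z_0\in A'$. The set $A'-z_0$ generates a lattice $\Lambda\subseteq\mathbf Z^n$ of rank $O(\ell)$. Equip it with the Euclidean norm

$$|z|_w^2=\min_t\big(t^2+\|z-tw\|^2\big)=\|z\|^2-\frac{(w\cdot z)^2}{1+\|w\|^2}.$$

In this norm, $A'-z_0$ lies in a ball of radius $2\sqrt\kappa$. Lemma 2, with $r=1$ and $D=O(\ell)$, gives a sublattice $\Lambda'$ whose determinant in this norm is at most $2^{O(\ell)}/(1+\|w\|)$.

Let $V_1=\mathrm{span}\,\Lambda'$. By (2), that determinant equals

$$\det\Lambda'\cdot\sqrt{\frac{1+\mathrm{dist}(w,V_1)^2}{1+\|w\|^2}},$$

where $\det\Lambda'$ is taken in the usual norm. Since $1\le\mathrm{ht}(V_1)\le\det\Lambda'$, the claim follows. ■

A second use of Lemma 2, now inside $V_1$, trades dimension against height with the correct exponent.

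**Claim 9** *Let $K=2^k$ for an integer $k\ge1$. There is a rational subspace $V\subseteq V_1$ whose dimension $d$ satisfies*

$$K^d\,\mathrm{ht}(V)\,\big(1+\mathrm{dist}(w,V)\big)\le2^{O(\ell)}K^{\ell+1}.$$

**Proof:** Put $m=\dim V_1$, $P=P_{V_1}$, $p=Pw$, $e=w-p$, and $R=1+2^{\ell/2+1}\|e\|\le2^{O(\ell)}$. For a standard Gaussian vector $\xi$,

$$\mathbf E_xe^{\|Px\|^2/4}=\mathbf E_\xi\mathbf E_xe^{P\xi\cdot x/\sqrt2}\le\mathbf E_\xi e^{\|P\xi\|^2/4}=2^{m/2}.$$

By Markov's inequality, $\|Px\|^2>4(m+\ell+2)$ with probability at most $2^{-\ell}/4$. By Chebyshev's inequality, $|e\cdot x|>2^{\ell/2+1}\|e\|$ with probability at most $2^{-\ell}/4$.

Let $\theta_0$ be the midpoint of the interval on which $w\cdot x$ concentrates. It follows that there is a set $J\subseteq\{-1,1\}^n$ of size at least $2^{n-\ell-1}$ on which $\|Px\|=O(\sqrt\ell)$ and $|p\cdot x-\theta_0|\le R$. Define

$$J_K=\Big\{\sum_{a=0}^{k-1}2^ax^{(a)}:\ x^{(0)},\dots,x^{(k-1)}\in J\Big\}.$$

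Binary expansions are unique, so $|J_K|=|J|^k\ge K^{n-\ell-1}$. The set $J_K$ lies in a grid with $K$ values per coordinate. A fiber of $P$ is an affine subspace parametrized by some $n-m$ of the coordinates, so it contains at most $K^{n-m}$ grid points (this is Odlyzko's observation [17]). Hence $|PJ_K|\ge K^{m-\ell-1}$.

Equip the lattice $P\mathbf Z^n$ with the quadratic form $\|y\|^2+(p\cdot y)^2/R^2$. In the resulting norm, $PJ_K$ has diameter $O(K\sqrt\ell)$. Apply Lemma 2 with $r=K$ and $D=O(\ell)$, and then (2). We obtain a primitive sublattice $\Gamma'$, of rank $m-d$ say, such that

$$\det\Gamma'\cdot\sqrt{1+\|p'\|^2/R^2}\le2^{O(\ell)}K^{\ell+1-d},\tag{7}$$

where $p'$ is the projection of $p$ onto the span of $\Gamma'$.

Let $V=V_1\cap(\Gamma')^\perp$, which has dimension $d$. By (1), $\mathrm{ht}(V)\le2^{O(\ell)}\det\Gamma'$. Also,

$$1+\mathrm{dist}(w,V)\le1+\|e\|+\|p'\|\le\sqrt2\,R\sqrt{1+\|p'\|^2/R^2}.$$

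Multiplying these two bounds and using (7) proves the claim. ■

To prove Lemma 4, take $K$ to be the power of two with $\ell^{1/4}<K\le2\ell^{1/4}$. Since $d\le m=O(\ell)$, we have $d^{d/2}\le2^{O(\ell)}\ell^{d/2}\le2^{O(\ell)}K^{2d}$. Squaring the bound of Claim 9 gives

$$d^{d/2}\,\mathrm{ht}(V)^2\,\big(1+\mathrm{dist}(w,V)\big)\le2^{O(\ell)}K^{2\ell+2}\le2^{O(\ell)}\ell^{\ell/2}.$$

This proves Lemma 4 and completes the proof of Theorem 1. ■

### 4.2. Discussion and consequences for other distributions.

The construction in [19] gives up the inputs on which the tail of the linear form is unusually large. A sandwich must be correct on those inputs too. This is affordable because the bound (3) holds for *all* rows in $\{-1,0,1\}^n$, however atypical, and does not depend on $n$. The only remaining costs are one factor of $T$ for the residual $e$ and one for the rounding error. Theorem 6 shows that both are needed.

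Sandwiches also transfer to other distributions, by a standard argument. Say that a distribution $\mathcal D$ *$\epsilon$-fools* $g$ if $|\Pr_{\mathcal D}[g=1]-\Pr[g=1]|\le\epsilon$.

**Corollary 10** *Suppose $\mathcal D$ $\epsilon$-fools every LTF with integer weights of total magnitude at most $n^{3/2}H_C(\epsilon)$. Then $\mathcal D$ $2\epsilon$-fools every LTF $f$. Moreover, the functions given by Theorem 1 for $\delta=0$ satisfy $\Pr_{\mathcal D}[g_-\ne g_+]\le4\epsilon$.*

**Proof:** We have $\Pr_{\mathcal D}[g_+=1]\le\Pr[f=1]+2\epsilon$ and $\Pr_{\mathcal D}[g_-=1]\ge\Pr[f=1]-2\epsilon$. Both statements follow because $g_-\le f\le g_+$ everywhere. ■

For a suitable $k=O(\log^2(1/\epsilon)/\epsilon^2)$, every $k$-wise independent distribution $\epsilon$-fools all LTFs [3]. So a single low-weight LTF approximates $f$ to within $4\epsilon$ under all these distributions simultaneously.

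## 5. Application to deterministic weight reduction

Frank and Tardos [7] showed how to replace a linear objective on the cube, in polynomial time, by one with $\mathrm{poly}(n)$-bit weights that orders all points in the same way. If points of nearby rank may be reordered, then $\frac32\log n+O(\log(1/\epsilon)\log\log(1/\epsilon))$ bits are enough.

**Theorem 7** *There is a deterministic algorithm that, given $w\in\mathbf Z^n$ and $0<\epsilon\le1/4$, outputs $u\in\mathbf Z^n$ with $\|u\|\le n^{3/2}H_C(\epsilon)$ and the following property. Whenever $x,x'\in\{-1,1\}^n$ satisfy $u\cdot x\ge u\cdot x'$ and $w\cdot x<w\cdot x'$,*

$$\Pr_z[\,w\cdot x\le w\cdot z\le w\cdot x'\,]\le\epsilon.$$

*The running time is polynomial in the input length times $(1/\epsilon)^{O(\log\log(1/\epsilon))}$.*

In particular, over any feasible set, a maximizer of $u\cdot x$ is within $\epsilon2^n$ places of the true optimum in the order given by $w$.

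**Proof:** The algorithm combines the Perceptron rule [16] with knapsack dynamic programming, as used in [6, 19]. It never computes the subspace $V$. Let $W=\sqrt n\cdot H_{O(1)}(\epsilon)$ be an integer upper bound on $\|v\|$ in Lemma 5, for $T=\sqrt n$ and $\ell=\log(1/\epsilon)$.

For an integer $r\ge1$, define $\mathrm{Test}(r)$ as follows. Start with $u=0$. While some $y\in\{-1,0,1\}^n$ has $2w\cdot y\ge r$ and $u\cdot y\le0$, replace $u$ by $u+y$. The test fails if more than $4nW^2$ updates are needed, and succeeds otherwise.

After $N$ updates we have $\|u\|^2\le nN$, so $\|u\|\le2nW$ throughout. To look for $y$, use dynamic programming over the coordinates to maximize $w\cdot y$ for each integer value of $u\cdot y$. So the test runs in time polynomial in $W$ and the input length.

Suppose some closed interval of length $r$ contains $w\cdot z$ with probability at least $\epsilon$. Lemma 5, applied to $w/r$, gives a vector $v$ with $\|v\|\le W$ and $v\cdot y\ge1/2$ for every possible update $y$. After $N$ updates, $N/2\le u\cdot v\le W\sqrt{nN}$. So $N\le4nW^2$, and the test succeeds.

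The test succeeds trivially for $r=2\|w\|_1+1$. By bisection, find an $r$ such that $\mathrm{Test}(r)$ succeeds and either $r=1$ or $\mathrm{Test}(r-1)$ fails. This does not require the outcome to be monotone in $r$. Output the vector $u$ produced by $\mathrm{Test}(r)$.

Let $u\cdot x\ge u\cdot x'$ and $w\cdot x<w\cdot x'$. The vector $y=(x'-x)/2$ is not available as an update, so $0<w\cdot x'-w\cdot x\le r-1$. Thus $r>1$ and $\mathrm{Test}(r-1)$ failed. By the argument above, every interval of length $r-1$ has probability less than $\epsilon$. ■

This vector $u$ also yields a sandwich for any $\theta$. The same dynamic program computes $\theta_-=1+\max\{u\cdot x:w\cdot x<\theta\}$ and $\theta_+=\min\{u\cdot x:w\cdot x\ge\theta\}$. On the inputs where $g_-$ errs, $w\cdot x$ lies in one interval of length $r-1$, and the same holds for $g_+$. If $r=1$, there are no errors.

## 6. Exact representations with large margin on most inputs

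**Proof of Theorem 2:** Constant functions are handled by a large threshold. Otherwise choose a generic weight vector for $f$, so that $f(x)=1$ exactly when $\mathrm{rk}(x)>j$, where $1\le j<2^n$.

For each integer $a\ge2$, let $v^{(a)}$ be given by Corollary 6 with accuracy $2^{-a}$ and $T=\sqrt n$. For this $T$ the conditions involving $e$ hold everywhere, so each $v^{(a)}\cdot x$ is strictly increasing in $\mathrm{rk}(x)$. The same is then true of the vector

$$\sum_{a\ge2}2^{-a}\,\frac{v^{(a)}}{\|v^{(a)}\|},$$

which has norm at most 1. Let $v$ be this vector scaled to unit length, and let $s_1<\cdots<s_{2^n}$ be the values of $v\cdot x$. With $\theta=(s_j+s_{j+1})/2$, we have an exact representation of $f$.

Given $\epsilon$, consider the term $a=\lceil\log(1/\epsilon)\rceil$. By part (ii) of Corollary 6, whenever $i-i'>\epsilon2^{n-1}$,

$$s_i-s_{i'}\ge\frac{2^{-a}}{\|v^{(a)}\|}\ge\frac2{\sqrt n\cdot H_C(\epsilon)}.$$

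For $i>j$ we have $s_i-\theta\ge(s_i-s_j)/2$. For $i\le j$ we have $\theta-s_i\ge(s_{j+1}-s_i)/2$. So the required margin holds unless $j+1-\epsilon2^{n-1}\le i\le j+\epsilon2^{n-1}$. There are at most $\epsilon2^n$ such indices. ■

### 6.1. Limits on the achievable margin.

Let $f$ be the function of Theorem 6. Suppose it has an exact representation with $\|v\|=1$ and $\Pr[|v\cdot x-\theta|<\gamma]\le\epsilon$. Round $nv/\gamma$ to the nearest integer vector $u$, and let

$$g(x)=\mathrm{sgn}(u\cdot x-n\theta/\gamma-n/2).$$

Rounding changes the linear form by at most $n/2$. So $g\le f$ everywhere, and $g(x)=1$ whenever $v\cdot x-\theta\ge\gamma$. Each $|u_i|$ is at most $2n/\gamma$, so Theorem 6 with $\delta=0$ gives

$$\gamma\le\frac2{\sqrt n\cdot H_{-C}(\epsilon)}.$$

Thus the margin in Theorem 2 is optimal up to a factor $\mathrm{poly}(1/\epsilon)$, even for a single value of $\epsilon$.

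## 7. Conclusion

Up to a factor $\mathrm{poly}(1/\epsilon)$, reducing the error on one side from $\epsilon$ to $\delta$ multiplies the worst-case weight by $\min\{n,\log(1/\delta)\}$. Serving all thresholds with one vector costs nothing further.

We have not determined the $O(1)$ term in the exponent, and our proofs give large constants for it. It would be interesting to know the exact polynomial factor, and to find a proof of Lemma 4 that avoids Theorems 3 and 4. Another question is whether the weights of Theorem 7 can be found in time polynomial in the input length and $1/\epsilon$.
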